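\documentclass[10pt,a4paper]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,noend]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\N}{\mathbb{N}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Bipartite Matching over Time with Extra Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Bipartite Matching over Time, unit jobs arrive online, each with a set of feasible future time slots, and must be accepted or rejected at once. An accepted job may be reassigned until the time of its slot has passed. If each slot holds one job, the best deterministic competitive ratio is $\frac23$. We ask how much extra capacity it takes to remove this loss.

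If the algorithm may put $b$ jobs in a slot and the offline optimum only one, we show that the best deterministic ratio is exactly $1-\frac{2}{(b+2)!}$, for every $b\ge1$. Consequently, a deterministic algorithm can accept all jobs of every feasible $n$-job instance if and only if $n<(b+2)!/2$. The capacity required is thus $(1+o(1))\ln n/\ln\ln n$, and randomization does not improve the leading term. The algorithm handles arbitrary sets of feasible slots, and the impossibility results need at most two slots per job.

The optimal algorithm does not limit its reassignments. With four more units of capacity, its guarantee can be achieved with $O(b^2\log n)$ amortized reassignments. Finally, when jobs have arbitrary durations and all must be accepted, the optimal competitive ratio for the maximum load is $\Theta(\log n/\log\log n)$, even if neither $n$ nor the optimum is known.
\end{abstract}

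\section{Introduction}

A patient calls a clinic and names the days on which she can come. The clinic has to tell her immediately whether she will be treated. It may later move her to another of her days, but it cannot undo a day that is over. Abels, Anapolska and B\"using~\cite{AAB} model this as \emph{Bipartite Matching over Time} (BMT), with patients as jobs and days as slots. They show that every deterministic algorithm can be forced to turn away a third of the patients, although in hindsight there was room for all of them.

A clinic that cannot accept such a loss will work overtime. How much overtime does it need? The answer is known in two extreme cases. If no appointment can ever be moved, accepting $n$ patients takes about $\log_2 n$ times the offline capacity. If every appointment can be moved, including past ones, it takes no extra capacity. In BMT, the future can be rearranged freely and the past not at all. We determine the exact trade-off between capacity and rejections for deterministic algorithms in this setting.

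\subsection{Related work}

Abels, Anapolska and B\"using~\cite{AAB} study BMT with one job per slot. Their FirstFit algorithm takes the earliest free feasible slot and, if there is none, uses a shortest augmenting path. They prove that it is $\frac23$-competitive and that no deterministic algorithm is better. If all feasible sets are intervals, they obtain a maximum matching by an earliest-deadline-first rule, so extra capacity is needed only for other sets. Earlier, Riedel~\cite{Riedel} obtained the same tight ratio for \emph{online request server matching}, in which a job need not be answered on arrival. Berenbrink, Riedel and Scheideler~\cite{BRS} consider a version with two alternative resources and a deadline per request.

Without reassignments, BMT becomes the online bipartite matching problem of Karp, Vazirani and Vazirani~\cite{KVV}. Azar, Naor and Rom~\cite{ANR} study the variant in which all jobs must be assigned and the maximum load is minimized. Its competitive ratio is logarithmic, with or without randomization. If any job may be reassigned at any time, Gupta, Kumar and Stein~\cite{GKS} keep the load of unit jobs within a constant factor of the optimum with $O(1)$ amortized reassignments. Bernstein, Holm and Rotenberg~\cite{BHR} maintain a maximum matching with $O(\log^2n)$ amortized reassignments. Bender et al.~\cite{Bender} use spare capacity to reduce reassignments for unit jobs with time windows. In these three works, no part of the assignment ever becomes fixed.

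Giving the online algorithm more capacity than the optimum is known as resource augmentation~\cite{KP}. We are not aware of an earlier analysis of this kind for BMT.

\subsection{Our contribution}

Let the algorithm have capacity $b$ per slot and the offline optimum capacity one. Our main result is that the optimal deterministic competitive ratio is
\[
1-\frac{2}{(b+2)!}.
\]
For $b=1,2,3,4$, the rejected fraction is $\frac13,\frac1{12},\frac1{60},\frac1{360}$. The algorithm, Cascade, is given in Section~\ref{sec:cascade} and the matching bound in Section~\ref{sec:limits}. They agree for every number of jobs: on feasible instances with $n$ jobs, the optimal worst-case number of rejections is $\lfloor 2n/(b+2)!\rfloor$.

Cascade plans cautiously and serves eagerly. It consists of $b$ layers, and each layer reserves every future slot for at most one job. When the time of a slot comes, its remaining capacity is used to serve jobs ahead of their reservations. Counting jobs layer by layer follows the analysis of Azar, Naor and Rom~\cite{ANR}, where each layer halves the number of remaining jobs. The new point is that all our layers can rely on the same spare capacity, because only one of them will use it at any given slot. The layers then reduce the number of jobs by factors $b+2,b+1,\dots,3$. The matching bound iterates a generalization of the three-job example in~\cite{AAB}.

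We add three further results.
\begin{itemize}
\item Randomized algorithms must still reject a $b^{-(1+o(1))b}$ fraction of the jobs in the worst case. If they accept all jobs, they need expected maximum load $(1-o(1))\ln n/\ln\ln n$ (Section~\ref{sec:random}).
\item With capacity $b+4$, the optimal guarantee for capacity $b$ is achievable with $O(b^2n\log n)$ reassignments in total (Section~\ref{sec:few}).
\item For jobs of arbitrary durations, the optimal competitive ratio for the maximum load is $\Theta(\log n/\log\log n)$ (Section~\ref{sec:durations}).
\end{itemize}
Thus, once the past is fixed, unlimited reassignments save only a factor of order $\log\log n$ in load. Table~\ref{tab:overview} compares the deterministic bounds. We do not determine the exact randomized ratio for fixed $b$. We also leave open whether the exact deterministic ratio can be reached with a near-linear number of reassignments when $b\ge2$.

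\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
 & rejected fraction at capacity $b$ & capacity needed to accept all jobs\\\hline
best without reassignments & $2^{-b}$ & $\lfloor\log_2n\rfloor+1$\\
FirstFit & at least $1/(b^2+b+1)$ & $\Omega(\sqrt n)$\\
Cascade (best possible) & $2/(b+2)!$ & $\min\{b\ge1:(b+2)!>2n\}$
\end{tabular}
\caption{Worst-case bounds for deterministic algorithms on feasible instances with $n$ unit jobs. The first two rows are justified in Remark~\ref{rem:baseline}.}
\label{tab:overview}
\end{table}

\subsection{Problem definition and preliminaries}

The slots are the positive integers. Jobs $j=1,\dots,n$ are revealed one at a time, and $n$ is unknown. Job $j$ has an arrival time $a_j\in\N_0$ and a finite nonempty set $S_j$ of feasible slots, all later than $a_j$. Arrival times are non-decreasing.

An algorithm with \emph{capacity $b$} accepts or rejects job $j$ on arrival, irrevocably. It then outputs an assignment of all accepted jobs to feasible slots, with at most $b$ jobs per slot. The slots $s\le a_j$ have \emph{expired}, and no job may be moved into or out of them. Moving a previously accepted job is a \emph{reassignment}. As in~\cite{AAB}, the assignment changes only when a job arrives.

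Let $\OPT$ be the size of a maximum matching between jobs and feasible slots, with one job per slot. An algorithm is \emph{$\rho$-competitive} if it always accepts at least $\rho\cdot\OPT$ jobs. A set of jobs, or an instance, is \emph{feasible} if all its jobs can be matched. Two observations simplify the design of algorithms.

\begin{remark}\label{rem:filter}
It suffices to prove competitive guarantees on feasible instances.
\end{remark}

Indeed, keep an arriving job if it forms a feasible set with the jobs kept so far, and reject it otherwise. This test ignores expiry. The feasible sets form a transversal matroid, so exactly $\OPT$ jobs are kept, and we run the algorithm on these.

An \emph{event-driven} algorithm is deterministic, accepts or rejects jobs on arrival, and decides which jobs a slot \emph{serves} only when the slot expires. It must eventually serve every accepted job. Slots expire in increasing order, and those up to $a_j$ expire before $j$ arrives.

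\begin{remark}\label{rem:event}
Every event-driven algorithm can be implemented in the model above, with the same accepted jobs and the same final assignment.
\end{remark}

After each arrival, simulate the algorithm as if no further job came, and output the resulting assignment. The simulation agrees with the actual run until the next arrival, so the contents of expired slots never change.

\section{Layered approach: Cascade}\label{sec:cascade}

We first check what the two obvious strategies gain from extra capacity. Part (a) below is the argument of~\cite{ANR}, stated for rejections.

\begin{remark}\label{rem:baseline}
Consider capacity $b$ and feasible instances.
\begin{enumerate}
\item[(a)] Without reassignments, the best deterministic algorithm rejects a $2^{-b}$ fraction of the jobs in the worst case.
\item[(b)] FirstFit, which uses the earliest feasible slot with room and reassigns only if there is none, rejects a job on an instance with $b^2+b+1$ jobs.
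\end{enumerate}
\end{remark}

\begin{proof}
(a) Run $b$ greedy matching algorithms, each on the jobs refused by the previous one. Each accepts at least half of its input. Conversely, play a knockout tournament on $2^b$ slots. For each game, release a job that is feasible for the two competing slots, and let the slot chosen by the algorithm advance. If no job is rejected, the winner holds $b$ jobs, and a last job that is feasible only for the winner does not fit. Offline, each game's job goes to the losing slot, so all $2^b$ jobs are matched.

(b) Let $z>b$ be a slot. At time $0$, for each $i\le b$, release $b$ jobs that are feasible for slot $i$ and for a private slot later than $z$, followed by one job with set $\{i,z\}$. FirstFit fills the slots $1,\dots,b$ and $z$. A job with set $\{z\}$ arriving at time $b$ is rejected. Offline, the job with set $\{i,z\}$ takes slot $i$, the last job takes $z$, and all others take their private slots.
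\end{proof}

FirstFit fails because it lets many jobs depend on the same future slot. The following subroutine prevents this.

A \emph{layer of width $c$} receives jobs, and either takes them or \emph{passes} them on. It regards each slot as \emph{open} or \emph{closed}. All slots start open, and a closed slot stays closed. A slot is \emph{available} if it is open and has not expired. A job taken by the layer is \emph{mobile} until it is served or \emph{settled}. Each mobile job holds a \emph{reservation} for an available feasible slot, and no slot is reserved twice. Algorithm~\ref{alg:layer} gives the rules. Ties are broken in any fixed way.

\begin{algorithm}[ht]
\caption{Layer of width $c$}\label{alg:layer}
\DontPrintSemicolon
\textbf{On arrival of job $j$:}\;
let $T$ be the smallest set that contains all available slots of $S_j$ and, with each reserved slot, all available slots that are feasible for its holder\;
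\eIf{$T$ contains an unreserved slot}{
shift reservations along an alternating path from $j$ to that slot; $j$ becomes mobile\;
}{
close all slots of $T$, settle the holder of each in its reserved slot, and pass $j$\;
}
\BlankLine
\textbf{On expiry of slot $s$:}\;
\eIf{$s$ is closed}{
serve the job settled in $s$\;
}{
serve as many mobile jobs $i$ with $s\in S_i$ as possible, up to $c$, starting with the holder of $s$ if there is one\;
release the reservations of the served jobs\;
}
\end{algorithm}

Every job taken by a layer is served, because its reservation is honored at the latest when the reserved slot expires. The closed sets $T$ play a role similar to the closed intervals of~\cite{AAB}. Three properties are immediate from the rules.
\begin{enumerate}
\item[(P1)] When $j$ is passed, every slot of $S_j$ is closed. Here we use that no slot of $S_j$ has expired when $j$ arrives.
\item[(P2)] When $j$ is settled, every slot of $S_j$ is closed or has expired.
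\item[(P3)] There are exactly as many settled jobs as closed slots.
\end{enumerate}

\begin{definition}
\emph{Cascade} with capacity $b$ consists of layers $1,\dots,b$, where layer $i$ has width $b-i+1$. An arriving job enters layer $1$. A job passed by layer $i<b$ immediately enters layer $i+1$, and a job passed by layer $b$ is rejected.
\end{definition}

Each layer has its own reservations and its own closed slots.

\subsection{Capacity used by Cascade}

The widths add up to far more than $b$. The next lemma shows why the layers fit nevertheless. We will use it for other kinds of layers as well.

\begin{lemma}\label{lem:stack}
Consider a sequence of layers satisfying (P1), each of which receives the jobs passed by its predecessor. If slot $s$ is open in layer $i$, then no job $j$ with $s\in S_j$ has reached a layer after $i$.
\end{lemma}

\begin{proof}
Such a job would have been passed by layer $i$, so $s$ would be closed there by (P1).
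\end{proof}

\begin{corollary}\label{cor:capacity}
Cascade serves at most $b$ jobs in each slot.
\end{corollary}

\begin{proof}
Consider slot $s$ when it expires. If it is closed in all layers, each layer serves one job in it. Otherwise, let $i$ be the first layer in which $s$ is open. The earlier layers serve $i-1$ jobs in total, layer $i$ serves at most $b-i+1$, and the later layers serve none by Lemma~\ref{lem:stack}.
\end{proof}

\subsection{Matching size under Cascade}

\begin{lemma}\label{lem:layer}
If a layer of width $c$ receives a feasible set of $n$ jobs, it passes at most $n/(c+2)$ of them.
\end{lemma}

\begin{proof}
Let $o$ be a matching of all $n$ jobs to feasible slots. Let $R$ be the set of passed jobs, $D$ the set of jobs ever settled, and $C$ the set of slots ever closed. By (P1) and (P3),
\[
o(R)\subseteq C\qquad\text{and}\qquad |D|=|C|\ge|R|.
\]
Since $o$ is injective, at most $|C|-|R|$ jobs of $D$ are matched into $C$. Hence at least $|R|$ jobs $j\in D$ satisfy $o(j)\notin C$.

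Fix such a job $j$ and let $s=o(j)$. Slot $s$ had not expired when $j$ arrived, and by (P2) it had expired when $j$ was settled. So $s$ expired as an open slot while $j$ was mobile, and it did not serve $j$. It therefore served $c$ other mobile jobs, which belong to neither $R$ nor $D$. Different jobs $j$ give different slots $s$, and each job is served only once. Thus
\[
n\ge |R|+|D|+c|R|\ge(c+2)|R|.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:alg}
For every $b\ge1$, Cascade with capacity $b$ rejects at most $\lfloor2n/(b+2)!\rfloor$ jobs of a feasible instance with $n$ jobs. Preceded by the test of Remark~\ref{rem:filter}, it is $\bigl(1-\frac2{(b+2)!}\bigr)$-competitive on all instances.
\end{theorem}

\begin{proof}
By Corollary~\ref{cor:capacity} and Remark~\ref{rem:event}, Cascade is a valid algorithm with capacity $b$. Every layer receives a subset of a feasible set, so Lemma~\ref{lem:layer} applies to each. The number of rejected jobs is an integer and is at most
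\[
n\prod_{c=1}^{b}\frac1{c+2}=\frac{2n}{(b+2)!}.
\]
Remark~\ref{rem:filter} gives the second statement.
\end{proof}

\section{Limits for all online algorithms}\label{sec:limits}

The tournament of Remark~\ref{rem:baseline} is useless against an algorithm that can revise its choices. We therefore let one slot of each game expire, which traps some job on one of the others.

Fix positive integers $d_1,\dots,d_m$. The construction uses $N=\prod_i(d_i+1)$ slots, labeled by the vectors $x$ with $x_i\in\{0,\dots,d_i\}$. The \emph{stage} of $x$ is the first index $i$ with $x_i=0$, or $m+1$ if there is none. Number the slots $1,\dots,N$ in order of non-decreasing stage. Let $t_i$ be the number of slots of stage at most $i$, so that $t_0=0$.

An \emph{$i$-group} is a maximal set of slots that agree in the coordinates $i+1,\dots,m$. For $i\ge1$, an $i$-group $G$ splits into $(i-1)$-groups $G_0,\dots,G_{d_i}$ according to coordinate $i$. Each group will have one \emph{survivor}. The survivor of a $0$-group is its only slot.

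The jobs arrive in $m$ rounds, and round $i$ takes place at time $t_{i-1}$. For each $i$-group $G$, let $z_k$ be the survivor of $G_k$, and release $d_i$ jobs with the sets
\[
\{z_0,z_1\},\ \{z_0,z_2\},\ \dots,\ \{z_0,z_{d_i}\}.
\]
After all jobs of the round have arrived, the adversary chooses one of $z_1,\dots,z_{d_i}$ as the survivor of $G$.

\begin{lemma}\label{lem:tree}
For every choice of survivors, the following hold.
\begin{enumerate}
\item[(a)] The construction is a valid instance with $N-1$ jobs. They can be matched to the slots other than the final survivor.
\item[(b)] No job of round $i$ is reassigned after the last arrival of that round.
\end{enumerate}
\end{lemma}

\begin{proof}
By induction, the survivor of an $i$-group has nonzero coordinates $1,\dots,i$. In round $i$, slot $z_0$ therefore has stage exactly $i$, and $z_1,\dots,z_{d_i}$ have larger stages. All of them are later than $t_{i-1}$, so the instance is valid.

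In each group, match the job whose set contains the new survivor to $z_0$, and every other job to its slot $z_k$. This uses each slot exactly once, in the round in which it stops being a survivor. This proves (a).

Any job of a later round arrives at time $t_i$ or later, when $z_0$ has expired. A job of round $i$ can then neither leave $z_0$ nor enter it, and it has only one other feasible slot. This proves (b).
\end{proof}

\subsection{Deterministic algorithms}

\begin{theorem}\label{thm:det}
For all $b,n\ge1$ and every deterministic algorithm with capacity $b$, there is a feasible instance with $n$ jobs, each with at most two feasible slots, on which the algorithm rejects at least $\lfloor2n/(b+2)!\rfloor$ jobs.
\end{theorem}

\begin{proof}
Take $m=b$ and $d_i=b-i+2$. Then $N=(b+2)(b+1)\cdots3=(b+2)!/2$. We show that, as long as no job is rejected, the survivor of each $i$-group can be chosen to hold at least $i$ jobs of rounds $1,\dots,i$.

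This is trivial for $i=0$. In round $i$, each of $z_0,\dots,z_{d_i}$ holds at least $i-1$ older jobs, which cannot move by Lemma~\ref{lem:tree}(b). So $z_0$ has room for at most $b-i+1$ of the $b-i+2$ new jobs. Some $z_k$ with $k\ge1$ receives a new job, and we let it survive. Once a job has been rejected, we choose all further survivors arbitrarily.

At time $t_b$, release one more job whose only feasible slot is the final survivor. If nothing was rejected before, this slot holds $b$ jobs that cannot move, so the new job is rejected. In either case, the algorithm rejects one of $N$ jobs, and these jobs are feasible by Lemma~\ref{lem:tree}(a).

Repeat the construction $\lfloor n/N\rfloor$ times on consecutive blocks of $N$ slots. Complete the instance to $n$ jobs by jobs with one private slot each.
\end{proof}

Theorems~\ref{thm:alg} and~\ref{thm:det} together give the main result.

\begin{corollary}\label{cor:main}
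For every $b\ge1$, the optimal deterministic competitive ratio for BMT with capacity $b$, against an optimum with capacity one, is $1-\frac{2}{(b+2)!}$. A deterministic algorithm with capacity $b$ can accept all jobs of every feasible $n$-job instance if and only if $n<(b+2)!/2$. The least such $b$ is $(1+o(1))\ln n/\ln\ln n$.
\end{corollary}

\subsection{Randomized algorithms}\label{sec:random}

Against a randomized algorithm, the instance must be fixed in advance, so the adversary cannot see which slot received a job. With somewhat larger groups, guessing is almost as good.

\begin{theorem}\label{thm:rand}
The following hold for randomized algorithms against an oblivious adversary, on feasible instances with two feasible slots per job.
\begin{enumerate}
\item[(a)] Every algorithm with capacity $b$ rejects an expected fraction of at least $b^{-(1+o(1))b}$ of the jobs on some instance, as $b\to\infty$.
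\item[(b)] Every algorithm without a capacity limit that accepts all jobs has expected maximum load at least $(1-o(1))\ln n/\ln\ln n$ on some instance with at most $n$ jobs.
\end{enumerate}
\end{theorem}

\begin{proof}
Set $d_1=\dots=d_m=d$ and choose all survivors independently and uniformly. Expectations refer to these choices and to the coins of the algorithm. Let $\Lambda$ be the largest number of jobs in a slot at the end, and let $r$ be the number of rejections. We claim that
\begin{equation}\label{eq:rand}
\Bigl(1+\frac md\Bigr)\mathbb E[\Lambda]+\frac{\mathbb E[r]}d\ge m.
\end{equation}

For an $i$-group $G$, let $y(G)$ be the number of jobs of rounds $1,\dots,i$ that end up in its survivor. Let $Y_i$ be the average of $y(G)$ over all $i$-groups, so that $Y_0=0$ and $Y_m\le\Lambda$.

Let $r_i$ be the total number of rejections in round $i$, and fix an $i$-group $G$. Its slots $z_0,\dots,z_d$ together hold at least $\sum_{k=0}^d y(G_k)+d-r_i$ jobs of rounds $1,\dots,i$. At most $\Lambda$ of them are in $z_0$. By Lemma~\ref{lem:tree}(b), their positions are determined before the survivor of $G$ is drawn. Hence
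\[
\mathbb E[y(G)]\ge\frac1d\,\mathbb E\Bigl[\sum_{k=0}^dy(G_k)+d-r_i-\Lambda\Bigr].
\]
Averaging over $G$ gives $\mathbb E[Y_i]\ge\mathbb E[Y_{i-1}]+1-\mathbb E[r_i+\Lambda]/d$. Summing over $i$ proves~\eqref{eq:rand}.

For (a), let $b\ge2$, $k=\lceil\ln b\rceil+1$, $d=kb$ and $m=\lceil(b+1)k/(k-1)\rceil$. Since $\Lambda\le b$, inequality~\eqref{eq:rand} yields $\mathbb E[r]/d\ge m(1-1/k)-b\ge1$. The number of jobs is less than $(d+1)^m=b^{(1+o(1))b}$.

For (b), let $d=m\lceil\ln m\rceil$ and take the largest $m$ with $(d+1)^m\le n$. Then $m\ge(1-o(1))\ln n/\ln\ln n$. Since $r=0$, inequality~\eqref{eq:rand} yields $\mathbb E[\Lambda]\ge(1-o(1))m$.

In both cases, some fixed choice of survivors is at least as bad as the average.
\end{proof}

\section{Reducing the number of reassignments}\label{sec:few}

Cascade may reassign many jobs, for two reasons. Its alternating paths can be long, and one arrival can change many of the early services in the simulation of Remark~\ref{rem:event}. We shorten the paths by the standard ball-growing technique~\cite{Awerbuch}, and we book early services in advance by means of tickets.

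A \emph{ticket layer} has parameters $t\in\N$ and $\gamma\in(0,1]$. It has open and closed slots, mobile and settled jobs, and reservations as before. In addition, each slot can issue $t$ \emph{tickets} in total. The layer maintains an explicit assignment by the following rules.

\begin{description}
\item[Assignment.] A settled job is assigned to the slot in which it was settled. A mobile job is assigned to the earlier of its reserved slot and the slot of its ticket, or to its reserved slot if it has no ticket. When its assigned slot expires, a mobile job is served and releases its reservation. Tickets are never returned.

\item[Arrival of $j$.] Let $T_1$ be the set of available slots of $S_j$. For $i=1,2,\dots$, proceed as follows. If $T_i$ contains an unreserved slot, shift reservations along a shortest alternating path from $j$ to it, make $j$ mobile, and stop. Otherwise, let $T_{i+1}$ consist of $T_i$ and all available slots that are feasible for a holder of a slot in $T_i$. If $|T_{i+1}|\le(1+\gamma)|T_i|$, close $T_i$, settle its holders, pass $j$, and stop. In this case we call $T_{i+1}\setminus T_i$ a \emph{boundary}.

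\item[Tickets.] A mobile job requests a ticket when it is taken by the layer. If the slot of its ticket is closed, that ticket becomes void and the job requests another. It receives the ticket from its earliest available feasible slot that has issued fewer than $t$ tickets, if such a slot exists.
\end{description}

Properties (P1) and (P3) still hold. The layer assigns one job to each closed slot and at most $t+1$ jobs to each open slot. Its assignment changes only at arrivals.

\begin{lemma}\label{lem:ticket}
If a ticket layer receives a feasible set of $n$ jobs, it passes at most $(1/t+\gamma)n$ of them.
\end{lemma}

\begin{proof}
Define $o,R,D,C$ as in Lemma~\ref{lem:layer}. By (P1) and (P3), there are again at least $|R|$ jobs $j\in D$ with $o(j)\notin C$. Fix one and let $s=o(j)$.

If $s$ had not expired when $j$ was settled, then $s$ lies in a boundary. All boundaries together contain at most $\gamma|C|\le\gamma n$ slots.

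Otherwise, $j$ was still mobile after $s$ expired. We claim that $s$ issued $t$ tickets. If not, consider the last request that $j$ made before $s$ expired. Slot $s$ was available and had a ticket left, so $j$ received a ticket for some slot $s'\le s$. This ticket did not become void, since $j$ would then have made a further request before $s'$ expired. So $j$ was served at slot $s'$ at the latest, a contradiction.

Each job receives at most one ticket from a slot outside $C$, because it requests a new ticket only when the slot of its old one is closed. Hence at most $n/t$ slots outside $C$ issue $t$ tickets. Since $o$ is injective, $|R|\le\gamma n+n/t$.
\end{proof}

\begin{theorem}\label{thm:few}
For every $b\ge1$, there is a deterministic algorithm with capacity $b+4$ that is $\bigl(1-\frac2{(b+2)!}\bigr)$-competitive and makes $O(b^2n\log n)$ reassignments on instances with $n\ge2$ jobs.
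\end{theorem}

\begin{proof}
By Remark~\ref{rem:filter}, assume that the instance is feasible. Let $B=b+4$ and $\gamma=1/B^2$. Use a sequence of ticket layers $1,\dots,B-1$, where layer $i$ has $t=B-i$, and reject the jobs passed by the last layer.

If layer $i$ is the first in which a slot is open, Lemma~\ref{lem:stack} shows that the slot holds at most $(i-1)+(B-i+1)=B$ jobs. A slot closed in all layers holds $B-1$ jobs. By Lemma~\ref{lem:ticket}, the rejected fraction is at most
\[
\prod_{t=1}^{B-1}\Bigl(\frac1t+\frac1{B^2}\Bigr)\le\frac{(1+1/B)^{B-1}}{(B-1)!}\le\frac{e}{(b+3)!}\le\frac2{(b+2)!}.
\]

It remains to count reassignments. An arrival causes an augmentation in at most one layer. While the search in that layer continues, the sets $T_i$ are fully reserved, so they have at most $n$ slots, and they grow by a factor of more than $1+\gamma$ per step. The augmentation therefore moves $O(\gamma^{-1}\log n)=O(b^2\log n)$ jobs.

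Closing a slot in a layer moves at most its holder and the fewer than $B$ jobs with a ticket for it. Each closing settles a different job, so there are at most $n$ closings over all layers. They cause at most $Bn$ further reassignments.
\end{proof}

In particular, for known $n$, capacity $(1+o(1))\ln n/\ln\ln n$ and $O(\log^3n)$ amortized reassignments suffice to accept every job of a feasible instance.

\section{Relaxing the unit durations}\label{sec:durations}

Now let job $j$ have a duration $p_j>0$, revealed on arrival. Every job must be accepted and served entirely in one feasible slot. The \emph{load} of a slot is the total duration of its jobs, and the goal is to minimize the maximum load. This is the problem of Azar, Naor and Rom~\cite{ANR}, except that jobs may be reassigned among the slots that have not expired. We write $p(X)$ for the total duration of a set $X$ of jobs.

We use the following case of the rounding theorem of Lenstra, Shmoys and Tardos~\cite{LST}: if jobs of duration at most $1$ can be split fractionally among their feasible slots with maximum load $2$, then they can be assigned integrally to feasible slots with maximum load $3$.

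\begin{lemma}\label{lem:durations}
Let $B\ge2$ be a given integer. On instances with at most $B^B$ jobs and offline maximum load at most $1$, a deterministic online algorithm achieves maximum load at most $5B$.
\end{lemma}

\begin{proof}
We describe an event-driven layer. For a set $X$ of mobile jobs, let $A(X)$ be the set of available slots that are feasible for some job of $X$. In place of reservations, the layer maintains
\begin{equation}\label{eq:hall}
p(X)<|A(X)|\qquad\text{for every nonempty set $X$ of mobile jobs.}
\end{equation}

An arriving job is passed if all its slots are closed, and becomes mobile otherwise. An expiring closed slot serves the jobs settled in it. An expiring open slot $s$ first serves the mobile jobs whose only available slot is $s$. By~\eqref{eq:hall}, their total duration is less than $1$. It then serves further mobile jobs $j$ with $s\in S_j$ until its load in this layer reaches $B$ or none is left. All durations are at most $1$, so this load is at most $B+1$.

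After an arrival or an expiry, every mobile job still has an available slot. Moreover, every nonempty set $X$ of mobile jobs satisfies
\[
p(X)\le|A(X)|+1\le2|A(X)|.
\]
Among the sets of mobile jobs that maximize $p(X)-|A(X)|$, the empty set included, choose an inclusion-maximal one $X^*$. By the last inequality and the max-flow min-cut theorem, $X^*$ can be assigned fractionally to $A(X^*)$ with maximum load $2$. Round this to an integral assignment with maximum load $3$, settle the jobs of $X^*$ accordingly, and close $A(X^*)$.

By the choice of $X^*$, every nonempty set $Y$ of remaining mobile jobs has $p(Y)<|A(Y)\setminus A(X^*)|$, where $A$ refers to the state before closing. This restores~\eqref{eq:hall}. Comparison with the empty set gives $p(X^*)\ge|A(X^*)|$. So (P1) and (P2) hold, and in the notation of Lemma~\ref{lem:layer} we have $p(D)\ge|C|$.

Fix an offline assignment with maximum load at most $1$. It puts all of $R$ into $C$. The settled jobs that it puts outside $C$ therefore have total duration at least
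\[
p(D)-\bigl(|C|-p(R)\bigr)\ge p(R),
\]
and so they occupy at least $p(R)$ different slots. By (P2), each of these slots expired as an open slot without serving some mobile job that was feasible for it. Each therefore served a total duration of at least $B$. Hence $p(R)$ is at most a $1/B$ fraction of the total duration received by the layer.

Use a sequence of $B$ such layers. The jobs passed by the last one have total duration at most $1$, and we assign them to arbitrary feasible slots. By Lemma~\ref{lem:stack}, every slot has load at most $3B+(B+1)+1\le5B$. Remark~\ref{rem:event} completes the proof.
\end{proof}

\begin{theorem}\label{thm:load}
For $n$ jobs of arbitrary durations and with no limit on the number of reassignments, the optimal competitive ratio for the maximum load over time is $\Theta(\log n/\log\log n)$. The upper bound is achieved by a deterministic algorithm that knows neither $n$ nor the optimal load. The lower bound holds for randomized algorithms and unit durations.
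\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{thm:rand}(b).

For the upper bound, compute two values at each arrival. Let $L$ be the smallest integer power of two that is at least the offline optimal load of the jobs seen so far. Let $B\ge2$ be the smallest power of two for which $B^B$ is at least their number. Whenever $L$ or $B$ changes, start a new copy of the algorithm of Lemma~\ref{lem:durations}, with durations divided by $L$. Each job goes to the newest copy, and the older copies continue to serve the jobs they have received.

Each copy satisfies the assumptions of the lemma and adds at most $5LB$ to the load of any slot. The product $LB$ at least doubles from one copy to the next, so the total load is at most $10LB$ for the final values. The final $L$ is less than twice the optimal load, and the final $B$ is $O(\log n/\log\log n)$.
\end{proof}

\end{document}
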